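# Anisotropic spectral cut-off estimation when the Mellin transform of the error has zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density on $\mathbb R_+^d$ is to be estimated from observations with multiplicative errors. Known minimax results for this problem require that the Mellin transform of the error density does not vanish. For $d\ge2$ this requirement fails on open sets of error densities and of development points. We determine the minimax rate over anisotropic Mellin–Sobolev classes for smooth errors whose transform may have zeros. The rate is attained by averaging the quotient of Mellin transforms over complex circles of radius at most $1/\log n$ before applying the spectral cut-off. A data-driven cut-off attains it under a second moment condition. For almost every histogram error density on a rational grid there is a dichotomy: either the usual rate $n^{-\beta}$ holds, or the exact rate is $(\log\log n/n)^{\beta}$. For errors uniform on an L-shaped region we find the rate at every positive development point, and four different rates occur.

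## 1. Introduction

Let $X$ and $U$ be independent random vectors in $\mathbb R_+^d=(0,\infty)^d$, with an unknown density $f$ and a known density $g$. We observe i.i.d. copies $Y_1,\dots,Y_n$ of the componentwise product $Y=XU$. The aim is to estimate $f$ in $L^2$ with weight $\prod_jx_j^{2c_j-1}$, where $c\in\mathbb R^d$ is called the development point.

For $d=1$, Mellin transform estimators were introduced by Belomestny and Goldenshluger [2] and by Brenner Miguel, Comte and Johannes [7]. Brenner Miguel [5] treated the multivariate problem. He assumed that the Mellin transform $G$ of $g$ satisfies
$$|G(c+it)|\asymp m_\gamma(t):=\prod_{j=1}^d(1+|t_j|)^{-\gamma_j},\qquad t\in\mathbb R^d. \tag{1}$$
Over Mellin–Sobolev classes of regularity $s=(s_1,\dots,s_d)$ he obtained the rate $n^{-\beta}$, where
$$\beta=\Big(1+\sum_{j=1}^d\frac{2\gamma_j+1}{2s_j}\Big)^{-1}.$$
The ridge estimator of [6] is consistent in the presence of zeros, but its rates are derived under (1). Unknown error distributions are considered in [8, 17].

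In one dimension a holomorphic $G$ has countably many zeros, so almost every line $\operatorname{Re}z=c$ avoids them. In higher dimensions the zeros form a complex hypersurface. The set of their real parts, called the amoeba in [12], can have interior points. Example 6 of [5] has the transform of the uniform law on the L-shaped region $(0,2)^2\setminus(0,1]^2$, and it satisfies (1). If the opposite corner is removed instead, the variance term of [5] is infinite for all large cut-offs and for an open set of points $c$. We ask what the minimax rate is in such a situation.

Zeros have been studied in univariate additive deconvolution. Hall and Meister [15] showed that they can change the exponent of the rate. Meister [20], Delaigle and Meister [10], Belomestny and Goldenshluger [3] and Goldenshluger and Kim [13] related their effect to the tails or the support of the target density. The closest method to ours is that of [3], which moves the line of integration into an adjacent zero-free strip. Inside an amoeba there is no such strip. The anisotropic additive theory of [9, 19] excludes zeros.

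Our main result, Theorem 1, gives the minimax rate in general. For $c\neq\mathbf 1=(1,\dots,1)$, one replaces $|G(c+it)|$ in the usual variance term by its maximum over a complex disc of radius $1/\log n$ in the direction $c-\mathbf 1$. The number, position and multiplicity of the zeros need not be known.

As an illustration, let $U$ be uniform on $(1,4)^2\setminus[2,4)^2$, so that $\gamma=(1,1)$. For $c\in\mathbb R_+^2$ we obtain the following rates.

| Development point | Minimax rate |
|---|---|
| $\lvert 2^{c_1}-2^{c_2}\rvert>1$ | $n^{-\beta}$ |
| $\lvert 2^{c_1}-2^{c_2}\rvert=1$ | $(\sqrt{\log n}/n)^{\beta}$ |
| $\lvert 2^{c_1}-2^{c_2}\rvert<1$, $c\ne(1,1)$ | $(\log\log n/n)^{\beta}$ |
| $c=(1,1)$ | $(\log n/n)^{\beta}$ |

*Table 1. Rates for an L-shaped error. The third row contains the unweighted $L^2$ risk, $c=(1/2,1/2)$.*

Averaging over circles in order to divide by a holomorphic function is taken from proofs of the Malgrange–Ehrenpreis theorem [16, Section 7.3]. Our condition on the error is a variant of the slow decrease of Ehrenpreis [11]. A phase diagram governed by an amoeba is known from the dimer model [18]. To our knowledge, neither the rates above nor the general lower bound have appeared before.

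Section 2 introduces the estimator and states matching upper and lower bounds. Section 3 treats the data-driven choice of the cut-off. Section 4 evaluates the rate for scale mixtures and histograms. The proofs are collected in the Appendix.

## 2. Minimax theory

For $x\in\mathbb R_+^d$ and $z\in\mathbb C^d$ put $x^z=\prod_jx_j^{z_j}$. Quotients of vectors are componentwise. We fix $c\in\mathbb R^d$ and write
$$a=c-\mathbf 1,\qquad \|h\|^2=\int_{\mathbb R_+^d}|h(x)|^2x^{2c-\mathbf 1}dx,\qquad Z=Y^a,\qquad \sigma=\mathbb E Z^2 .$$
Throughout, $\|f\|$, $\mathbb EX^{2a}$ and $\mathbb EU^{2a}$ are finite, so that $\sigma<\infty$. The symbols $\lesssim$ and $\asymp$ hide constants that may depend on $g,c,s,L$, but not on $n$ or $f$. Statements about rates are meant for large $n$.

### 2.1. The Mellin transform

Let $\mathcal M[h](z)=\int x^{z-\mathbf 1}h(x)\,dx$ and $G=\mathcal M[g]$. We use two facts from [5, Section 2.1]. The density $f_Y$ of $Y$ satisfies $\mathcal M[f_Y]=\mathcal M[f]\,G$. For $b\in\mathbb R^d$, the Plancherel identity reads
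$$\int|h(x)|^2x^{2b-\mathbf 1}dx=(2\pi)^{-d}\int_{\mathbb R^d}|\mathcal M[h](b+it)|^2dt .$$

Put $F(t)=\mathcal M[f](c+it)$ and
$$z(t,\zeta)=c+it+\zeta a,\qquad t\in\mathbb R^d,\ \zeta\in\mathbb C .$$
Since $|x^{z(t,\zeta)-\mathbf 1}|=(x^a)^{1+\operatorname{Re}\zeta}$, the transforms of $f$, $g$ and $f_Y$ at $z(t,\zeta)$ are holomorphic in $\zeta$ for $|\operatorname{Re}\zeta|<1$. The second moment condition thus provides one complex direction in which zeros can be bypassed.

### 2.2. Estimation strategy

For $0<\varepsilon\le1/2$ define
$$G^+_\varepsilon(t)=\max_{|\zeta|\le\varepsilon}|G(z(t,\zeta))|,\qquad G^-_\varepsilon(t)=\max_{0\le r\le\varepsilon}\ \min_{|\zeta|=r}|G(z(t,\zeta))| .$$
Both functions are even and continuous. Suppose that $G(z(t,\cdot))$ is not identically zero for any $t$. Then $G_\varepsilon^->0$.

Let $r(t)$ be the smallest radius attaining $G_\varepsilon^-(t)$. It is lower semicontinuous and hence measurable. For a function $\Psi$ put
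$$\mathcal C[\Psi](t)=\frac1{2\pi}\int_0^{2\pi}\frac{\Psi}{G}\big(z(t,r(t)e^{i\varphi})\big)\,d\varphi .$$
By the mean value property, $\mathcal C[\mathcal M[f_Y]]=F$.

For a truncation level $T\in[1,\infty]$, a cut-off $k\in\mathbb R_+^d$ and $Q_k=\prod_j[-k_j,k_j]$, we define
$$\widehat{\mathcal M}(z)=\frac1n\sum_{j=1}^nY_j^{z-\mathbf 1}\,1\{Y_j^a\le T\},\qquad \widehat F=\mathcal C[\widehat{\mathcal M}],\qquad \widehat f_k(x)=\frac1{(2\pi)^d}\int_{Q_k}x^{-c-it}\widehat F(t)\,dt .$$
Taking $r\equiv0$ and $T=\infty$ would give the estimator of [5]. Let $f_k$ be defined like $\widehat f_k$, with $F$ in place of $\widehat F$, and set
$$\Delta_\varepsilon(k)=(2\pi)^{-d}\int_{Q_k}G^-_\varepsilon(t)^{-2}dt,\qquad \varepsilon_n=1/\log n .$$

**Proposition 1.** *(i) For $n\ge8$, $\varepsilon=\varepsilon_n$ and $T=\sqrt n$,*
$$\mathbb E\|\widehat f_k-f\|^2\le\|f-f_k\|^2+(1+e\sigma+e\sigma^2)\,\Delta_{\varepsilon_n}(k)/n .$$
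*(ii) For $0<\varepsilon\le1/2$ and $T=\infty$,*
$$\mathbb E\|\widehat f_k-f\|^2\le\|f-f_k\|^2+(1+\mathbb EZ^{2+2\varepsilon})\,\Delta_\varepsilon(k)/n .$$

### 2.3. Noise assumption

Let $m:\mathbb R^d\to(0,1]$ be even and continuous, and suppose that for some constants $C_0,\Gamma$,
$$m(t+\tau)\le C_0(1+|\tau|)^\Gamma m(t),\qquad t,\tau\in\mathbb R^d .$$
The main example is $m=m_\gamma$. We use two conditions.

**(A)** There is an open set $O\subset\mathbb R^d$, containing the segment $[\mathbf 1,c]$, such that $\mathbb EU^{b-\mathbf 1}<\infty$ and $|G(b+it)|\le C_0m(t)$ for all $b\in O$ and $t\in\mathbb R^d$.

**(B)** There is $\rho\in(0,1/5]$ such that $c+xa\in O$ for all $x\in[-4\rho,4\rho]$, and $G^+_\rho(t)\ge m(t)/C_0$ for all $t$.

For $c\ne\mathbf 1$, condition (B) asks for the lower bound in (1) at only one point of each disc, so it allows zeros. For $c=\mathbf 1$ the disc collapses and (B) excludes zeros. Theorem 3(iv) deals with zeros at that point.

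Lemma 2 in the Appendix applies to the functions $G(z(t,\cdot))/m(t)$, uniformly in $t$. It gives an integer $N\ge1$ such that, for $0<\varepsilon\le\varepsilon'\le\rho$,
$$\varepsilon^Nm\lesssim G^-_\varepsilon\le G_\varepsilon^+\lesssim m,\qquad G^+_{\varepsilon'}\lesssim(\varepsilon'/\varepsilon)^N\,G^-_\varepsilon . \tag{2}$$
In particular $G_\varepsilon^-\asymp G_\varepsilon^+$.

### 2.4. Regularity spaces

For $s\in\mathbb R_+^d$ and $L>0$, the class $\mathbb D^s_c(L)$ of [5] consists of the densities $f$ with
$$\sum_{j=1}^d\int(1+t_j^2)^{s_j}|F(t)|^2dt\le L,\qquad \mathbb E_fX^{2a}\le L .$$
We denote the minimax risk by
$$\mathcal R_n=\inf_{\widehat f}\sup_{f\in\mathbb D_c^s(L)}\mathbb E\|\widehat f-f\|^2 .$$

Put $k(\delta)=(\delta^{-1/(2s_j)})_{j\le d}$. On $\mathbb D_c^s(L)$ we have $\|f-f_{k(\delta)}\|^2\le L\delta$. Let $\delta_n$ be the unique solution of
$$n\delta=\Delta_{\varepsilon_n}(k(\delta)). \tag{3}$$
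By (2), $|Q_k|\lesssim\Delta_{\varepsilon_n}(k)\lesssim(\log n)^{2N}|Q_k|(1+|k|)^{2\Gamma}$. Hence there is $\kappa\in(0,1]$ such that, for large $n$,
$$n^{-1}\le\delta_n\le n^{-\kappa},\qquad n^{\kappa/(2s_j)}\le k_j(\delta_n)\le n . \tag{4}$$
Proposition 1(i) now gives the upper bound.

**Lemma 1.** *Assume (A) and (B), and take $\varepsilon=\varepsilon_n$ and $T=\sqrt n$. Then*
$$\sup_{f\in\mathbb D^s_c(L)}\mathbb E\|\widehat f_{k(\delta_n)}-f\|^2\lesssim\delta_n .$$

### 2.5. Lower bound

No estimator improves on this rate.

**Theorem 1.** *Assume (A) and (B). For all $s\in\mathbb R_+^d$ and $L>1$,*
$$\mathcal R_n\asymp\delta_n .$$

The theorem also covers new cases when $G$ has no zeros. The lower bound in [5] is stated for integer $s$ and $\gamma$ and for errors supported in the unit cube, and its proof uses independence of the error coordinates. Theorem 1 replaces these restrictions by the one-sided bound (A).

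## 3. Data-driven method

We apply the penalised contrast of [5] to the new estimator. In this section $\varepsilon=\varepsilon_n$ and $T=\sqrt n/(\log n)^2$. Put
$$\mathcal K_n=\big(\mathbb N\cap[e^{\sqrt{\log n}},n]\big)^d,\qquad \widehat\sigma=\frac1n\sum_{j=1}^nY_j^{2a},\qquad \widehat{\operatorname{pen}}(k)=\chi(1+\widehat\sigma)\frac{\Delta_{\varepsilon_n}(k)}n .$$
Let $\widehat k$ minimise $-\|\widehat f_k\|^2+\widehat{\operatorname{pen}}(k)$ over $\mathcal K_n$.

**Theorem 2.** *Assume (A) and (B) with $m=m_\gamma$, and suppose that $x^{\mathbf 1}(1+x^{2a})g(x)$ is bounded. Let $\chi\ge60$. There is $n_0=n_0(g,c,L)$ such that, for $n\ge n_0$ and every $f$ with $\mathbb E_fX^{2a}\le L$,*
$$\mathbb E\|\widehat f_{\widehat k}-f\|^2\le4\min_{k\in\mathcal K_n}\Big(\|f-f_k\|^2+\chi(1+\sigma)\frac{\Delta_{\varepsilon_n}(k)}n\Big)+\frac1n .$$

The oracle inequality of [5] requires $\mathbb EZ^7<\infty$. Here only the moment that defines the class is used. By (4), the componentwise integer part of $k(\delta_n)$ lies in $\mathcal K_n$ for large $n$. This gives adaptation over the whole class.

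**Corollary 1.** *Under the assumptions of Theorem 2, for all $s\in\mathbb R_+^d$ and $L>1$,*
$$\sup_{f\in\mathbb D_c^s(L)}\mathbb E\|\widehat f_{\widehat k}-f\|^2\asymp\mathcal R_n .$$

## 4. Examples

### 4.1. Scale mixtures

Let $g_0$ be a density with $\int x^{2a}g_0(x)\,dx<\infty$. Suppose that, for $b$ in a neighbourhood of $[\mathbf 1,c]$, its Mellin integral converges absolutely and $|\mathcal M[g_0](b+it)|\asymp m_\gamma(t)$ uniformly. We consider densities
$$g(x)=\sum_{l=1}^\ell\alpha_l\,g_0(x/\lambda_l),\qquad\text{for which}\qquad G(z)=\mathcal M[g_0](z)\sum_{l=1}^\ell\alpha_l\lambda_l^z . \tag{5}$$
The $\alpha_l$ are non-zero real numbers of either sign. The $\lambda_l\in\mathbb R_+^d$ are distinct and have rational coordinates.

Following Bohr's treatment of Dirichlet series, we lift the sum in (5) to a torus. Write $\lambda_{l,j}=\prod_{\mathfrak p\in\mathcal P}\mathfrak p^{\,n_{l,\mathfrak p,j}}$ for a finite set $\mathcal P$ of primes. Let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^{\mathcal P\times\{1,\dots,d\}}$, with normalised Haar measure $d\theta$. Define
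$$P(\theta,\zeta)=\sum_l\alpha_l\lambda_l^{c+\zeta a}e^{i\langle n_l,\theta\rangle},\qquad P_\varepsilon(\theta)=\max_{|\zeta|\le\varepsilon}|P(\theta,\zeta)|,\qquad \Lambda(\varepsilon)=\int_{\mathbb T}P_\varepsilon(\theta)^{-2}d\theta .$$
With $\theta(t)=(t_j\log\mathfrak p)_{\mathfrak p,j}$, the sum in (5) at the point $z(t,\zeta)$ equals $P(\theta(t),\zeta)$.

A zero of $P(\cdot,0):\mathbb T\to\mathbb C$ is called *regular* if the real differential has rank two there. We also use a separation condition.

**(S)** One of the numbers $\lambda_1^a,\dots,\lambda_\ell^a$ differs from all the others.

It holds for all $c$ outside finitely many hyperplanes through $\mathbf 1$.

**Theorem 3.** *Let $g$ be as in (5), $s\in\mathbb R_+^d$ and $L>1$.*

*(i) Under (S), conditions (A) and (B) hold with $m=m_\gamma$, and $\mathcal R_n\asymp\big(\Lambda(1/\log n)/n\big)^\beta$.*

*(ii) If $P(\cdot,0)$ has no zero, then $\mathcal R_n\asymp n^{-\beta}$.*

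*(iii) If $P(\cdot,0)$ has zeros, all of them regular, and (S) holds, then $\mathcal R_n\asymp(\log\log n/n)^\beta$.*

*(iv) If $P(\cdot,0)$ has zeros, all of them regular, $c=\mathbf 1$ and $\mathcal P$ consists of one prime, then $\mathcal R_n\asymp(\log n/n)^\beta$.*

*(v) For fixed $c$ and $\lambda_1,\dots,\lambda_\ell$, all zeros of $P(\cdot,0)$ are regular for every $\alpha\in\mathbb R^\ell$ outside a cone of Lebesgue measure zero.*

The two logarithms in (iii) have different origins. Regular zeros have codimension two, so the variance integral diverges logarithmically in the resolution at which they are avoided. The second moment condition sets that resolution at $1/\log n$.

### 4.2. Particular error densities

**Example 1 (Histograms).** Fix a rectangular grid whose cut points in each coordinate are rational and start at $0$. Every histogram on this grid has the form (5), with $g_0=1_{(0,1)^d}$, $\gamma=\mathbf 1$ and the $\lambda_l$ among the positive grid points. The heights and the coefficients $\alpha_l$ are related by a linear bijection.

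Let $c_j>1/2$ and $c_j\neq1$ for all $j$. A single corner of the grid maximises $\lambda_l^a$, so (S) holds for almost all heights. By Theorem 3, *for almost every histogram on the grid, either (1) holds and the rate is $n^{-\beta}$, or the rate is $(\log\log n/n)^\beta$*. Corollary 1 applies in both cases.

Suppose the grid has at least two cells in each of the first two directions. Take grid points $\lambda_2$ and $\lambda_3$ that differ from $\lambda_1$ only in the first and only in the second coordinate, respectively. Choose $\alpha_l\propto\lambda_l^{-c}$ for these three points and omit the others. Up to a non-vanishing factor, $G(c+it)$ is then $1+e^{i\omega_1t_1}+e^{i\omega_2t_2}$ with $\omega_1\omega_2\ne0$. This function has a regular zero, which survives small changes of all coefficients and of $c$ by the implicit function theorem. The second alternative therefore holds almost everywhere on a non-empty open set of histograms.

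**Example 2 (A univariate histogram).** Let $d=1$ and $(\lambda_1,\lambda_2,\lambda_3)=(1,2,3)$ in Example 1. Then
$$P(\theta,0)=\alpha_1+\alpha_22^ce^{i\theta_1}+\alpha_33^ce^{i\theta_2}.$$
If $|\alpha_1|$, $|\alpha_2|2^c$ and $|\alpha_3|3^c$ are the sides of a non-degenerate triangle, there are zeros and they are regular. The rate is then $(\log\log n/n)^{2s/(2s+3)}$. For all but countably many such $c$, the function $G(c+i\,\cdot)$ has no zero, so non-vanishing alone does not prevent the loss.

**Example 3 (L-shaped regions).** For the uniform law on $(1,4)^2\setminus[2,4)^2$, take $g_0=1_{(1,2)^2}$. Then
$$G(z)=\frac{(2^{z_1}-1)(2^{z_2}-1)}{5z_1z_2}\,\big(1+2^{z_1}+2^{z_2}\big).$$
For the uniform law on $(0,2)^2\setminus[1,2)^2$, take $g_0=1_{(0,1)^2}$. Then $G(z)=(2^{z_1}+2^{z_2}-1)/(3z_1z_2)$.

**Corollary 2.** *Let $s\in\mathbb R_+^2$ and $L>1$. Table 1 gives the minimax rate for the first law at every $c\in\mathbb R_+^2$, and for the second law at every $c\in(1/2,\infty)^2$.*

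**Example 4 (A common factor).** The fourth simulation in [5] uses $c=(1/2,1/2)$ and $U=(\xi_1\xi_2,\xi_2)$, where $\log\xi_1$ and $\log\xi_2$ are independent Gamma$(1/2,1)$ variables. Here
$$G(z)=(2-z_1)^{-1/2}(3-z_1-z_2)^{-1/2}.$$
Comparing the axes with the diagonal shows that (1) holds for no $\gamma$. However, (A) and (B) hold with $m(t)=(1+|t_1|)^{-1/2}(1+|t_1+t_2|)^{-1/2}$. For $k_1,k_2\ge1$ we have $\Delta_{\varepsilon_n}(k)\asymp k_1^2k_2\max(k_1,k_2)$. Theorem 1 gives $\mathcal R_n\asymp n^{-\beta'}$, where
$$\frac1{\beta'}=1+\frac1{s_1}+\frac1{2s_2}+\frac1{2\min(s_1,s_2)} .$$
This is faster than the rate for the value $\gamma=(1,1/2)$ assigned to this error in [5].

### 4.3. Comment

The losses found here depend on the second moment condition in the definition of $\mathbb D_c^s(L)$. Suppose that (A) and (B) hold with $m=m_\gamma$, and that $\mathbb EZ^{2+2\varepsilon}$ is bounded for some fixed $\varepsilon\in(0,\rho]$. Then Proposition 1(ii) and (2) give the rate $n^{-\beta}$, whatever the zeros are.

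At $c=\mathbf 1$ we have treated only regular periodic zeros, and Corollary 1 does not cover that case. All results on rates are asymptotic, and we have not studied the estimator numerically.

## Appendix

### A.1. Preliminaries

The first lemma is a standard minimum modulus estimate.

**Lemma 2.** *Let $\varphi$ be holomorphic near the disc $|\zeta|\le4\rho$. Suppose that $|\varphi|\le C_1$ on this disc and $\max_{|\zeta|\le\rho}|\varphi|\ge1/C_1$. There are $N\ge1$ and $C$, depending only on $\rho$ and $C_1$, such that for $0<\varepsilon\le\varepsilon'\le\rho$,*
$$\max_{|\zeta|\le\varepsilon'}|\varphi|\le C(\varepsilon'/\varepsilon)^N\max_{0\le r\le\varepsilon}\min_{|\zeta|=r}|\varphi| .$$

*Proof.* Let $\zeta_i$ be the zeros in $|\zeta|\le2\rho$, counted with multiplicity. Their Blaschke factors for the disc of radius $4\rho$ have modulus at most $2/3$ on $|\zeta|\le\rho$. The number of zeros is therefore at most some $N=N(C_1)\geq1$.

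Put $\psi=\varphi/\prod_i(\zeta-\zeta_i)$. By the maximum principle $|\psi|\le C_2$, and $|\psi|\gtrsim1$ at some point of $|\zeta|\le\rho$. Harnack's inequality for $\log(C_2/|\psi|)$ on $|\zeta|<2\rho$ gives $|\psi|\asymp1$ on $|\zeta|\le\rho$.

One of the radii $r=j\varepsilon/(N+1)$, $1\le j\le N+1$, has distance at least $\varepsilon/(2N+2)$ from every $|\zeta_i|$. On that circle, $|\zeta-\zeta_i|\ge(|\zeta_i|+\varepsilon)/(4N+5)$. On $|\zeta|\le\varepsilon'$, we have $|\zeta-\zeta_i|\le(\varepsilon'/\varepsilon)(|\zeta_i|+\varepsilon)$. Multiplying over $i$ proves the claim. ∎

We use Bousquet's form [4] of Talagrand's inequality as follows.

**Lemma 3.** *Let $V_1,\dots,V_n$ be i.i.d. centred elements of a separable real Hilbert space, with mean $\bar V$. Suppose that $\|V_1\|\le b$ and that $\mathbb E\langle V_1,h\rangle^2\le\varsigma^2$ for all unit vectors $h$. For $x>0$, with probability at least $1-e^{-x}$,*
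$$\|\bar V\|\le2\,\mathbb E\|\bar V\|+\varsigma\sqrt{2x/n}+4bx/(3n).$$

The last tool is quantitative equidistribution of $\theta(t)$.

**Lemma 4.** *There are $C,\kappa'>0$, depending only on $\mathcal P$ and $d$, with the following property. Let $\Phi:\mathbb T\to\mathbb R$ have supremum norm and Lipschitz constant at most $M$. For every axis-parallel box $I\subset\mathbb R^d$ whose sides are at least $S\ge1$,*
$$\Big|\frac1{|I|}\int_I\Phi(\theta(t))\,dt-\int_{\mathbb T}\Phi\,d\theta\Big|\le CMS^{-\kappa'} .$$

*Proof.* By Baker's theorem [1, Theorem 3.1], there is $C'$ such that $|\sum_{\mathfrak p}\nu_{\mathfrak p}\log\mathfrak p|\ge H^{-C'}$ for all $H\ge2$ and all non-zero integer vectors with $|\nu_{\mathfrak p}|\le H$. Hence every non-trivial character of degree at most $H$, evaluated at $\theta(t)$, has an average over $I$ of modulus at most $2H^{C'}/S$.

Replace $\Phi$ by its Fejér mean of degree $H$. The uniform error is $O(MH^{-1/2})$, so the left side is $O(MH^{-1/2}+MH^{C'+d|\mathcal P|}/S)$. Now take $H$ of the order of a small power of $S$. ∎

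### A.2. Proofs of Section 2

**Proof of Proposition 1.** Let $|\zeta|\le\varepsilon$ and $x=\operatorname{Re}\zeta$. Consider $\widehat{\mathcal M}$ as an estimator of $\mathcal M[f_Y]$ at $z(t,\zeta)$. Its variance is at most
$$n^{-1}\mathbb E\big[Z^{2+2x}1\{Z\le T\}\big]\le(1+T^{2\varepsilon}\sigma)/n .$$
Its bias has modulus at most $\mathbb E[Z^{1+x}1\{Z>T\}]\le\sigma T^{\varepsilon-1}$.

In case (i), $T^{2\varepsilon}=e$, so the mean squared error is at most $(1+e\sigma+e\sigma^2)/n$. In case (ii) there is no bias, and the variance is at most $(1+\mathbb EZ^{2+2\varepsilon})/n$.

By Jensen's inequality on the circle, $\mathbb E|\widehat F(t)-F(t)|^2$ is at most the respective bound times $G^-_\varepsilon(t)^{-2}$. Integration over $Q_k$ and the Plancherel identity finish the proof. ∎

We prove the lower bound in a form that also covers Theorem 3(iv).

**Lemma 5.** *Assume (A). Let $L>1$, $\kappa\in(0,1]$ and $\eta=\kappa/(30d)$.*

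- *If $c\ne\mathbf 1$, assume (B) and put $w=G^+_{\varepsilon_n}$.*
- *If $c=\mathbf 1$, put $w(t)=|G(\mathbf 1+it)|+n^{-\eta}m(t)$.*

*Suppose that $\delta=\delta(n)\in[n^{-1},n^{-\kappa}]$ satisfies $n\delta\lesssim\int_{Q_{k(\delta)}}w^{-2}dt$. Then $\mathcal R_n\gtrsim\delta$.*

**Proof of Theorem 1.** The upper bound is Lemma 1. Under (B), relation (2) gives $w\asymp G^-_{\varepsilon_n}$ in both cases of Lemma 5. By (3) and (4), that lemma applies with $\delta=\delta_n$. ∎

**Proof of Lemma 5.** We perturb a widely spread density by wave packets whose frequencies are sharp enough to resolve $w$. We then apply Assouad's method [21] to those perturbations that are densities.

*Step 1: coordinates.* Let $p$ and $q$ be the densities of $\log X$ and $\log U$. The density of $\log Y$ is the additive convolution $p*q$. Write $v=\langle a,u\rangle$ and $\mathcal Lh(z)=\int e^{\langle z,u\rangle}h(u)\,du$, with the bilinear pairing. Then
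$$\|f\|=\|e^vp\|_2,\qquad F(t)=\mathcal L[e^vp](it),\qquad \mathbb EX^{2a}=\int e^{2v}p,\qquad \mathcal Lq(z)=G(\mathbf 1+z).$$

If $a\ne0$, put $W=\eta\log n$ and $R=(\log n)^N$. Let $D$ be the matrix with rows $a/W,e_2/R,\dots,e_d/R$, where $e_2,\dots,e_d$ is an orthonormal basis of $a^\perp$. If $a=0$, put $W=0$, $R=n^\eta$ and $D=\mathrm{Id}/R$.

In both cases let $y=Du$ and $J=|\det D|^{-1}$. Then
$$v=Wy_1,\qquad \|D\|\to0,\qquad J\to\infty,\qquad m/R\lesssim w .$$

*Step 2: local size of $G$.* We claim that, for some $N'$,
$$|G(c+it+D^\top\xi)|\lesssim(1+|\xi|)^{N'}w(t),\qquad t\in\mathbb R^d,\quad \xi\in\mathbb C^d,\quad |\operatorname{Re}\xi|_\infty\le1 . \tag{6}$$
By (A) and Cauchy's estimate, $|\nabla G(b+it)|\lesssim m(t)$ for $b$ near $c$. If $a=0$, the left side of (6) is therefore at most $|G(\mathbf 1+it)|+C(1+|\xi|)^{\Gamma+1}m(t)/R$, which proves the claim.

Let $a\ne0$. If $|\xi|\le\rho W$, then $D^\top\xi$ is bounded, and the left side is at most
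$$|G(z(t,\xi_1/W))|+C|\xi|\,m(t)/R\lesssim(1+|\xi|)^Nw(t)$$
by (2). If $|\xi|>\rho W$, then $R\lesssim|\xi|^N$. In that case the left side is $\lesssim(1+|\xi|)^\Gamma m(t)\lesssim(1+|\xi|)^{\Gamma+N}w(t)$. This proves (6).

Taking $\xi=i\tau+(W\zeta,0,\dots,0)$ with $|\zeta|\le\varepsilon_n$ in (6) also gives
$$w(t+D^\top\tau)\lesssim w(t),\qquad\tau\in[-1,1]^d . \tag{7}$$

*Step 3: the hypotheses.* Put
$$p_0(u)=\frac2{\pi^dJ}\,\frac1{1+e^{2v}}\prod_{j=1}^d\frac1{\cosh y_j}.$$
The symmetry $u\mapsto-u$ shows that $\int p_0=\int e^{2v}p_0=1$. The gradient of $\log p_0$ is bounded uniformly in $n$, so $p_0*q\gtrsim p_0$.

Fix $\phi\in C_c^\infty((1,10)^d)$ with $0\le\phi\le1$ and $\phi=1$ on $K=[2,2+2\pi]^d$. The density $p_1(u)=\phi(-y)/(J\int\phi)$ satisfies $p_1\lesssim p_0$, because $v\le0$ on its support. For $\nu\in\mathbb Z^d$ define
$$H_\nu(u)=J^{-1/2}\phi(y)\cos\langle\nu,y\rangle,\qquad h_\nu=e^{-v}H_\nu,\qquad\mu_\nu=\int h_\nu .$$
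A change of variables gives
$$\mathcal LH_\nu(D^\top\xi)=\tfrac12J^{1/2}\big(\mathcal L\phi(\xi+i\nu)+\mathcal L\phi(\xi-i\nu)\big). \tag{8}$$
The function $\mathcal L\phi(\xi)$ decays faster than every power of $|\xi|$ on $|\operatorname{Re}\xi|_\infty\le1$.

Let $k=k(\delta)$. Consider the $\nu$ whose cell $D^\top(\nu+[-\frac12,\frac12]^d)$ meets $Q_k$, and let $\mathcal N$ contain one of each pair $\pm\nu$. Each cell has volume $1/J$, and $w$ is even. By (7),
$$\sum_{\nu\in\mathcal N}w(D^\top\nu)^{-2}\gtrsim J\int_{Q_k}w^{-2}dt\gtrsim Jn\delta .$$

Let $c_*\in(0,1]$ be a small constant. The implied constants in Steps 3 to 5 do not depend on it. Put $\vartheta_\nu=\vartheta/w(D^\top\nu)$, with $\vartheta>0$ chosen so that
$$\sum_{\nu\in\mathcal N}\vartheta_\nu^2=c_*\delta,\qquad\text{and hence}\qquad\vartheta^2\lesssim\frac{c_*}{nJ}. \tag{9}$$
For $\omega\in\Omega=\{-1,1\}^{\mathcal N}$ set
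$$p_\omega=p_0+\sum_{\nu\in\mathcal N}\omega_\nu\vartheta_\nu(h_\nu-\mu_\nu p_1).$$
Every $p_\omega$ has integral one.

*Step 4: most hypotheses lie in the class.* Let $\Pi_\omega(y)=\sum_\nu\omega_\nu\vartheta_\nu\cos\langle\nu,y\rangle$ and
$$\Omega_0=\{\omega:\|\Pi_\omega\|_\infty\le\sqrt\delta\log n\}.$$
We use the classical argument of Salem and Zygmund. For uniformly distributed $\omega$ and fixed $y$, Hoeffding's inequality gives
$$\mathbb P\big(|\Pi_\omega(y)|>\tfrac12\sqrt\delta\log n\big)\le2e^{-(\log n)^2/8}.$$
Since $\delta\ge1/n$, both $|\mathcal N|$ and $\max_{\mathcal N}|\nu|$ are bounded by a power of $n$. Thus $|\nabla\Pi_\omega|\le n^C\sqrt\delta$. A union bound over a grid of polynomial size in one period shows that $|\Omega_0|\ge\frac34|\Omega|$ for large $n$.

On the support of $\phi(y)$ we have $e^vp_0\gtrsim e^{-10W}/J$. For $\omega\in\Omega_0$ it follows that
$$\Big|\sum_\nu\omega_\nu\vartheta_\nu h_\nu\Big|\lesssim\sqrt{J\delta}\,e^{10W}(\log n)\,p_0=o(1)\,p_0 ,$$
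by the choice of $\eta$. Integration gives $\sum_\nu\omega_\nu\vartheta_\nu\mu_\nu=o(1)$. Hence $p_\omega=(1+o(1))p_0$, uniformly in $u$ and in $\omega\in\Omega_0$. For large $n$, $p_\omega$ is therefore a density with $p_\omega\ge p_0/2$ and $\int e^{2v}p_\omega\le L$.

Next we check the Sobolev constraint. The functions $e^vp_0$ and $e^vp_1$, and each of their derivatives, have squared $L^2$ norm $O(1/J)$. Their Sobolev norms therefore tend to zero. For $S_\omega=\sum_\nu\omega_\nu\vartheta_\nu H_\nu$, formula (8) and the Cauchy–Schwarz inequality give
$$|\mathcal LS_\omega(iD^\top\tau)|^2\lesssim J\sum_{\nu\in\mathcal N}\sum_\pm\vartheta_\nu^2\,|\mathcal L\phi(i(\tau\pm\nu))| .$$
Since $|(D^\top\nu)_j|\le k_j+1$, we obtain
$$\sum_j\int(1+t_j^2)^{s_j}|\mathcal LS_\omega(it)|^2dt\lesssim\sum_\nu\vartheta_\nu^2\sum_jk_j^{2s_j}=dc_* .$$
For small $c_*$ and large $n$, each $p_\omega$ with $\omega\in\Omega_0$ thus corresponds to some $f_\omega\in\mathbb D_c^s(L)$.

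*Step 5: neighbouring hypotheses.* Put $I_\nu=\int(h_\nu*q)^2/(p_0*q)$. By Cauchy–Schwarz, $\mu_\nu^2\le I_\nu$. Also $\int(p_1*q)^2/(p_0*q)\lesssim1$. If $\omega,\omega'\in\Omega_0$ differ only at $\nu$, then
$$\chi^2(p_{\omega'}*q,\,p_\omega*q)\lesssim\vartheta_\nu^2I_\nu . \tag{10}$$

From $p_0*q\gtrsim p_0$ we get
$$\frac1{p_0*q}\lesssim J\,(e^{2v}+1)\sum_{\iota\in\{\pm1/2\}^d}e^{2\langle\iota,y\rangle}.$$
For the terms containing $e^{2v}$, the Plancherel identity, (8) and (6) give
$$\|e^{v+\langle\iota,y\rangle}(h_\nu*q)\|_2^2\lesssim\sum_\pm\int|\mathcal L\phi(\iota+i(\tau\pm\nu))|^2\,|G(c+D^\top(\iota+i\tau))|^2d\tau\lesssim w(D^\top\nu)^2 .$$

If $a=0$, the remaining terms are the same. If $a\ne0$, they are bounded by the same integral with $c$ replaced by $\mathbf 1$ and $\phi$ replaced by $e^{-Wy_1}\phi$. As $y_1\ge1$ on the support of $\phi$, this function and each of its derivatives are $O(e^{-W/2})$. By (A) near $\mathbf 1$ and by (2),
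$$\|e^{\langle\iota,y\rangle}(h_\nu*q)\|_2^2\lesssim n^{-\eta}m(D^\top\nu)^2\lesssim w(D^\top\nu)^2 .$$

Thus $I_\nu\lesssim Jw(D^\top\nu)^2$. By (9), the divergence in (10) is at most $1/(4n)$ when $c_*$ is small. The two laws of the sample then have $\chi^2$ divergence at most $e^{1/4}-1$. Their total variation distance is therefore at most $1/2$.

*Step 6: conclusion.* On $D^{-1}K$ we have $e^v(p_\omega-p_0)=S_\omega$. The functions $H_\nu$, $\nu\in\mathcal N$, are orthogonal on this set, with squared norms at least $(2\pi)^d/2>1$.

Given an estimator $\widehat f$, let $\widehat p$ be its image in logarithmic coordinates. Let $\widehat\vartheta_\nu$ be the coefficients of the projection of $e^v(\widehat p-p_0)$ on this orthogonal system. Bessel's inequality gives
$$\|\widehat f-f_\omega\|^2\ge\sum_{\nu\in\mathcal N}|\widehat\vartheta_\nu-\omega_\nu\vartheta_\nu|^2 .$$

Fix $\nu$. At least $|\Omega|/4$ of the pairs $\{\omega,\omega'\}$ that differ only at $\nu$ lie in $\Omega_0$. For each such pair, Step 5 yields
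$$\mathbb E_\omega|\widehat\vartheta_\nu-\omega_\nu\vartheta_\nu|^2+\mathbb E_{\omega'}|\widehat\vartheta_\nu-\omega'_\nu\vartheta_\nu|^2\ge\vartheta_\nu^2 .$$
Summing over pairs and over $\nu$, we obtain $\max_{\omega\in\Omega_0}\mathbb E_\omega\|\widehat f-f_\omega\|^2\ge c_*\delta/4$. ∎

### A.3. Proofs of Section 3

**Proof of Theorem 2.** Write $\varepsilon=\varepsilon_n$, $\Delta=\Delta_{\varepsilon_n}$, $\mathcal E=\widehat F-F$ and $\|H\|_I^2=(2\pi)^{-d}\int_I|H|^2dt$. Put
$$\Xi=\max_{k\in\mathcal K_n}\big(\|\mathcal E\|_{Q_k}^2-\tfrac25\widehat{\operatorname{pen}}(k)\big)_+ .$$

*Step 1: reduction to $\Xi$.* Fix $k\in\mathcal K_n$, and let $Q=Q_k$ and $\widehat Q=Q_{\widehat k}$. By the definition of $\widehat k$,
$$\|\widehat F\|^2_{Q\setminus\widehat Q}\le\|\widehat F\|^2_{\widehat Q\setminus Q}+\widehat{\operatorname{pen}}(k)-\widehat{\operatorname{pen}}(\widehat k).$$
It follows that
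$$\|F\|^2_{Q\setminus\widehat Q}\le4\|F\|^2_{\widehat Q\setminus Q}+4\|\mathcal E\|^2_{\widehat Q}+2\|\mathcal E\|_Q^2+2\widehat{\operatorname{pen}}(k)-2\widehat{\operatorname{pen}}(\widehat k).$$
The loss equals $\|\mathcal E\|^2_{\widehat Q}+\|F\|^2_{(Q\cup\widehat Q)^c}+\|F\|^2_{Q\setminus\widehat Q}$. Therefore
$$\|\widehat f_{\widehat k}-f\|^2\le4\|f-f_k\|^2+3\widehat{\operatorname{pen}}(k)+7\,\Xi .$$
Since $\mathbb E\widehat\sigma=\sigma$, it remains to show that $\mathbb E\,\Xi=o(1/n)$ uniformly in $f$.

*Step 2: an operator bound.* By (2) and the lower limit in $\mathcal K_n$, for large $n$,
$$\sup_{Q_k}(G_\varepsilon^-)^{-2}\le(\log n)^{-5}\Delta(k),\qquad k\in\mathcal K_n .$$
The convolution formula gives $y^{\mathbf 1}(1+y^{2a})f_Y(y)\le B$, where
$$B=(1+L)\sup_xx^{\mathbf 1}(1+x^{2a})g(x).$$

Let $\psi$ be a bounded real function and $\Psi=\mathcal M[\psi f_Y]$. By subharmonicity,
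$$\max_{|\zeta|\le\varepsilon}|\Psi(z(t,\zeta))|^2\le\frac1{\pi\varepsilon^2}\int_{|\zeta|\le2\varepsilon}|\Psi(z(t,\zeta))|^2\,d^2\zeta .$$
Integrate over $t$ and use the Plancherel identity at $c+(\operatorname{Re}\zeta)a$. This gives
$$\|\mathcal C[\Psi]\|_{Q_k}^2\le\frac{4B\,\Delta(k)}{(\log n)^5}\,\mathbb E\big[\psi(Y)^2\max(1,Z)^{4\varepsilon}\big]. \tag{11}$$

For $\psi(y)=1\{y^a>T\}$, the last expectation is at most $\sigma T^{4\varepsilon-2}\le e^2\sigma(\log n)^4/n$. The truncation bias therefore satisfies $\|\mathbb E\mathcal E\|_{Q_k}^2=o(\Delta(k)/n)$.

*Step 3: concentration.* Write $\widehat F=n^{-1}\sum_jV(Y_j)$, where $V(y)=1\{y^a\le T\}\,\mathcal C[z\mapsto y^{z-\mathbf 1}]$. We regard $V(y)$ as an element of the real Hilbert space with norm $\|\cdot\|_{Q_k}$. Then
$$\|V(Y)\|_{Q_k}^2\le e\,\big(1+Z^21\{Z\le T\}\big)\Delta(k)\le2eT^2\Delta(k).$$

For a unit vector $h$, put $\psi(y)=\langle V(y),h\rangle$. This function is bounded and vanishes where $y^a>T$. Hence $\mathbb E\psi(Y)^2=\langle\mathcal C[\mathcal M[\psi f_Y]],h\rangle$. By (11),
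$$\mathbb E\psi(Y)^2\le4e^2B(\log n)^{-5}\Delta(k).$$

Let $\sigma_T=1+\mathbb E[Z^21\{Z\le T\}]$. Apply Lemma 3 with $x=(\log n)^{3/2}$ and add the bias from Step 2. Outside an event of probability at most $n^de^{-(\log n)^{3/2}}$, all $k\in\mathcal K_n$ satisfy
$$\|\mathcal E\|^2_{Q_k}\le(2\sqrt e+o(1))^2\sigma_T\Delta(k)/n\le12\sigma_T\Delta(k)/n .$$

The multiplicative Chernoff bound for i.i.d. copies of $1+Z^21\{Z\le T\}\in[0,2T^2]$ gives
$$\mathbb P(1+\widehat\sigma<\sigma_T/2)\le e^{-(\log n)^4/16}.$$
Since $\frac25\chi\ge24$, we have $\Xi=0$ outside these two events. Their probabilities decay faster than every power of $n$.

Finally, $|F|^2\le L$ and $\|\widehat F\|_{Q_k}^2\le2eT^2\Delta(k)$, so $\Xi$ is bounded by a fixed power of $n$. Hence $\mathbb E\,\Xi=o(1/n)$. ∎

### A.4. Proofs of Section 4

**Proof of Theorem 3.** Condition (A) follows from (5) when $O$ is a small bounded neighbourhood of $[\mathbf 1,c]$. For small $\rho$, uniformly in $\varepsilon\le\rho$,
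$$G_\varepsilon^+(t)\asymp m_\gamma(t)\,P_\varepsilon(\theta(t)). \tag{12}$$

(i) The functions $P(\theta,\cdot)$ lie in the finite-dimensional space spanned by the distinct exponentials among $\zeta\mapsto(\lambda_l^a)^\zeta$. By (S), one coefficient has constant non-zero modulus. Equivalence of norms gives $\min_{\mathbb T}P_\rho>0$, which proves (B). Lemma 2 then gives $P_\varepsilon\gtrsim\varepsilon^N$.

The functions $P_\varepsilon$ are uniformly bounded and uniformly Lipschitz. Thus $\Lambda\gtrsim1$, and Lemma 4 applies to $\Phi=P_{\varepsilon_n}^{-2}$ with $M\lesssim(\log n)^{3N}$.

Let $k=k(\delta_n)$. By (4), the averages of $\Phi(\theta(t))$ over $Q_k$ and over $\prod_j[k_j/2,k_j]$ are both $(1+o(1))\Lambda(\varepsilon_n)$. We have $m_\gamma^{-2}\lesssim k^{2\gamma}$ on the first box and $m_\gamma^{-2}\asymp k^{2\gamma}$ on the second. By (2), (3) and (12),
$$n\delta_n\asymp k^{2\gamma+\mathbf 1}\Lambda(\varepsilon_n)=\delta_n^{1-1/\beta}\Lambda(\varepsilon_n).$$
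Theorem 1 now gives the claim.

(ii) Here $|G(c+it)|\asymp m_\gamma(t)$. Thus (B) holds, and $\Delta_{\varepsilon_n}(k)\asymp k^{2\gamma+\mathbf 1}$ when all $k_j\ge1$. Apply Theorem 1.

(iii) Since $\mathbb T$ is compact and the zeros are regular, the image of Haar measure under $P(\cdot,0)$ has a continuous positive density near $0\in\mathbb C$. Hence
$$\int_{\mathbb T}\big(|P(\theta,0)|+x\big)^{-2}d\theta\asymp\log(1/x),\qquad x\to0 . \tag{13}$$
Moreover,
$$|P(\theta,0)|+\varepsilon^N\lesssim P_\varepsilon(\theta)\lesssim|P(\theta,0)|+\varepsilon .$$
Thus $\Lambda(\varepsilon)\asymp\log(1/\varepsilon)$, and (i) applies.

(iv) Put $\delta=(\log n/n)^\beta$ and $k=k(\delta)$, so that $k^{2\gamma+\mathbf 1}\log n=n\delta$. The function $P(\theta(t),0)$ is now periodic in each coordinate, and one period covers $\mathbb T$.

For the lower bound, take $\kappa=\beta/2$ in Lemma 5. Then $w(t)\asymp m_\gamma(t)(|P(\theta(t),0)|+n^{-\eta})$. By (13), $\int_{Q_k}w^{-2}dt\asymp n\delta$, so $\mathcal R_n\gtrsim\delta$.

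For the upper bound, estimate $F(t)$ by $n^{-1}\sum_jY_j^{it}/G(\mathbf 1+it)$ at those $t\in Q_k$ where $|P(\theta(t),0)|\ge1/n$, and by zero elsewhere. By (13), the integrated variance is $O(k^{2\gamma+\mathbf 1}\log n/n)=O(\delta)$. The discarded part of $Q_k$ has measure $O(|Q_k|n^{-2})=O(1/n)$, and $|F|\le1$. The squared bias is therefore $O(\delta)$ as well.

(v) Let $E\subset\mathbb T$ be the closed set on which all the numbers $e^{i\langle n_l,\theta\rangle}$ agree up to sign. On $E$, the modulus $|P(\theta,0)|$ is one of the numbers $|\sum_l\pm\alpha_l\lambda_l^c|$. These are non-zero for $\alpha$ outside finitely many hyperplanes.

For $\theta\notin E$, the real linear map $\alpha\mapsto P(\theta,0)$ is onto $\mathbb C$. Hence $(\alpha,\theta)\mapsto P(\theta,0)$ is a submersion on $\mathbb R^\ell\times(\mathbb T\setminus E)$. The parametric transversality theorem [14, Chapter 2, §3] says that, for almost every $\alpha$, zero is then a regular value of $P(\cdot,0)$ on $\mathbb T\setminus E$.

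Regularity is unchanged when $\alpha$ is multiplied by a non-zero scalar, so the exceptional set is a cone. ∎

**Proof of Corollary 2.** Put $A_j=2^{c_j}>1$. Up to a constant factor and a translation of $\mathbb T$, both laws have
$$P(\theta,\zeta)=1+A_1(A_1/2)^\zeta e^{i\theta_1}+A_2(A_2/2)^\zeta e^{i\theta_2}.$$
If $c\ne\mathbf 1$, the three numbers $1$, $A_1/2$ and $A_2/2$ are not all equal, so (S) holds.

If $|A_1-A_2|>1$, then $P(\cdot,0)$ has no zero. If $|A_1-A_2|<1$, then $1,A_1,A_2$ are the sides of a non-degenerate triangle. In that case there are zeros, and at each of them the derivatives $iA_je^{i\theta_j}$ are linearly independent over $\mathbb R$. Theorem 3(ii)–(iv) gives the first, third and fourth rows of Table 1.

For the second row, assume by symmetry that $A_1=A_2+1$. The only zero is $\theta=(\pi,0)$. At this point
$$\partial_\zeta P(\theta,0)=A_2\log(A_2/2)-A_1\log(A_1/2)\ne0,$$
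because $x\log(x/2)$ is strictly increasing on $(1,\infty)$. Cauchy's estimate gives $P_\varepsilon\gtrsim\varepsilon$ near the zero. Hence $P_\varepsilon\asymp|P(\cdot,0)|+\varepsilon$ on $\mathbb T$.

For small $\theta_2$ write $1+A_2e^{i\theta_2}=\varrho e^{i\psi}$, and put $x=\theta_1-\pi-\psi$. The identity $A_1^2-\varrho^2=2A_2(1-\cos\theta_2)$ shows that $A_1-\varrho\asymp\theta_2^2$. Near the zero we therefore have
$$|P(\theta,0)|^2=(A_1-\varrho)^2+2A_1\varrho(1-\cos x)\asymp\theta_2^4+x^2 .$$
It follows that
$$\Lambda(\varepsilon)\asymp\int_{-1}^1\!\int_{-1}^1\frac{dx\,d\theta_2}{x^2+\theta_2^4+\varepsilon^2}\asymp\int_{-1}^1\frac{d\theta_2}{\theta_2^2+\varepsilon}\asymp\varepsilon^{-1/2}.$$
Theorem 3(i) completes the proof. ∎
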